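# THE SIZE EXPONENT r/2 FOR SDP BASED SPATIAL BRANCH AND BOUND WITH r NEGATIVE EIGENVALUES AND RELAXATIONS FIXED IN ADVANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic programs with convex quadratic constraints and $r$ negative eigenvalues, and ask how much branching can be saved by solving larger semidefinite programming (SDP) relaxations. The size of a proof of $\epsilon$-optimality is the sum of the orders of the SDP constraints at the leaves of the tree. We assume that the leaves come from a family of at most $2^b$ cells with relaxations. This family is arbitrary, but it is fixed before the linear term of the objective is known. The tree may depend on that term. For fixed $r$, normalized data and $b=\epsilon^{-o(1)}$, we prove that the optimal worst-case size is $\epsilon^{-r/2+o(1)}$, up to a factor linear in the number of variables and constraints. The lower bound needs no complexity assumption, and it applies in particular to a single SDP without branching. The upper bound is attained along the whole trade-off between branching and lifting, by a hierarchy that takes high-order moments of only $r$ variables.

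## 1. Introduction.

We consider the problem

$$
\begin{aligned}
V(p)=\min\ & f_p(x)=x^TP_1x-\|w\|^2+p^Tx,\\
\text{s.t. }\ & g_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}\tag{QCQP}
$$

where $x=(w,v)\in\mathbb R^r\times\mathbb R^{n-r}$, $P_1\succeq0$, and the $g_i$ are convex quadratic functions. We write $x^TPx=x^TP_1x-\|w\|^2$. The feasible region $\mathcal F$ is assumed to be nonempty and bounded, with $w\in[0,1]^r$ on $\mathcal F$. Any such problem with $r$ negative eigenvalues takes this form after an affine change of variables and a scaling of the objective.

Pardalos and Vavasis [14] showed that (QCQP) is NP-hard for $r=1$. Vavasis [18] approximated linearly constrained problems by subdividing the range of $w$, which takes $O(\epsilon^{-r/2})$ convex subproblems for fixed $r$. Del Pia [4] recently gave an approximation algorithm in the Turing model. Practical methods combine subdivision with SDP bounds, and must decide how large an SDP to solve at each node. Lu et al. [12] lift all the variables, and Burer et al. [2] study cheaper relaxations with block structure. Zhou and Deng [19] lift only $w$, and their algorithm again needs $O(\epsilon^{-r/2})$ nodes for fixed $r$. This leaves a basic question. Can some stronger SDP save more in branching than it costs in size?

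Known lower bounds on extended formulations do not settle this. The exponential bound of Fiorini et al. [5] concerns linear programs. For SDPs, Lee et al. [11] proved a bound $2^{\Omega(N^{2/13})}$ for problems on $N$ bits. At accuracy $\epsilon$, the concave variables encode about $N=\frac r2\log_2(1/\epsilon)$ bits, so that bound is smaller than every positive power of $1/\epsilon$. Even a bound $2^{\Omega(N)}$ would leave the exponent open. One needs $2^{(1-\gamma)N}$ for every $\gamma>0$, and it must hold for trees that adapt to the objective.

We prove such a bound when the nodes come from a family of at most $2^b$ cells with relaxations, chosen independently of $p$. For every $\gamma\in(0,1)$ there is a constant $C$ such that, if $\epsilon\le(2rb)^{-C}$, some instance with at most $(rb\ln(1/\epsilon))^C$ variables and linear constraints forces

$$
\sum_{\text{leaves}}(\text{order of the SDP at the leaf})\ \ge\ \epsilon^{-(1-\gamma)r/2}.
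$$

Conversely, total order $(n+m+1)(16r/\epsilon)^{r/2}$ always suffices, whether one uses a single large SDP, many small ones, or a mixture. Thus, in this model and for fixed $r$, the algorithm of [19] has the optimal exponent.

The proof follows Lee et al. [11] in testing a semidefinite factorization against a pseudo-density. It constructs matrix square roots one coordinate at a time. We do not claim that device as original: as we recall, a version of it underlies a 2026 OpenAI preprint giving an exponential SDP lower bound for the matching polytope. We have not been able to check that source, and we use no result from it. Two further ingredients give the sharp exponent. One is an operator-norm estimate for the square roots that loses essentially nothing in the exponent. The other is a pseudo-density that is nonnegative on squares of functions of almost full degree.

Section 2 defines the model and proves the upper bound. Section 3 proves a lower bound for semidefinite factorizations, and Section 4 transfers it to (QCQP). Section 5 concludes.

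We write $[q]=\{1,\dots,q\}$ and $X\bullet Y=\operatorname{trace}(X^TY)$. The cone of positive semidefinite matrices of order $R$ is $\mathcal S^R_+$, and $\|\cdot\|$ is the Euclidean or operator norm. Unless another distribution is named, $\mathbb E$ is a uniform average.

## 2. A hierarchy of low-dimensional SDP relaxations and comparisons.

An *instance* consists of $P$ and the constraints. The linear term $p$ varies.

A set has an *SDP representation of order $R\ge1$* if it is an affine image of a set defined by linear equations and one linear matrix inequality of order $R$. Several matrix inequalities are combined block-diagonally, so their orders add. A linear inequality has order one.

**Definition 2.1.** A *node* of order $R$ consists of a cell $\mathcal C\subseteq\mathcal F$ and a set $\mathcal R\subseteq\mathbb R^{n+1}$ that has an SDP representation of order $R$ and contains $(x,x^TPx)$ for all $x\in\mathcal C$. Its *bound* at $p$ is
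$$\inf\{\tau+p^Tx:(x,\tau)\in\mathcal R\}.$$
An *$\epsilon$-certificate* for $p$ is a finite list of nodes whose cells partition $\mathcal F$ and whose bounds at $p$ are all at least $V(p)-\epsilon$. Its *size* is the sum of their orders. A *$b$-bit scheme* is a family of at most $2^b$ nodes that does not depend on $p$.

The leaves of a branch-and-bound tree that stops with gap at most $\epsilon$ form an $\epsilon$-certificate, once boundary points are assigned to children by a fixed rule. The cells need not be boxes, and the relaxations need not be efficiently constructible.

**Remark 1.** Some limit on the dependence on $p$ is necessary, because the single inequality $\tau+p^Tx\ge V(p)$ gives a certificate of size one. The definition allows each leaf to carry $b$ bits of information about $p$. It does not cover cuts computed from $p$ that need longer descriptions.

### 2.1. The relaxation and its error.

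Fix a box $[l,u]\subseteq[0,1]^r$ with $l<u$, and an integer $d\ge0$. Let $U_d$ be the space of polynomials in $w$ of degree at most $d$ in each variable. For $J\subseteq[r]$ put $\Pi_J=\prod_{j\in J}(w_j-l_j)(u_j-w_j)$. The unknown is a linear functional $L$ on the span of the polynomials below:

$$
\begin{aligned}
\inf\ & L(f_p),\\
\text{s.t. }\ & L(1)=1,\\
& L\big(\Pi_J(h_0+h_1x_1+\dots+h_nx_n)^2\big)\ge0,\\
& L(\Pi_J\,g_i\,h_0^2)\le0,\quad i=1,\dots,m,
\end{aligned}\tag{SDP$_d$}
$$

for all $J\subseteq[r]$ and $h_0,\dots,h_n\in U_d$.

This is an SDP of order $(n+m+1)(2d+2)^r$. Evaluation at any feasible point with $w\in[l,u]$ satisfies its constraints, so the map $L\mapsto(L(x),L(x^TPx))$ defines a node.

Lifting only some of the variables goes back at least to Kahl and Henrion [8]. Our error analysis combines the kernel method on the cube [10] with Jensen's inequality for moment functionals [9].

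**Theorem 2.2.** *Every feasible $L$ satisfies*
$$L(f_p)\ge V(p)-\frac{\|u-l\|^2}{(d+1)^2}.$$

*Proof.* The classical Fejér–Korovkin kernel is an even nonnegative trigonometric polynomial $K$ of degree $2d$ with $\mathbb EK=1$ and $\mathbb E[K(\vartheta)\cos\vartheta]=\cos\frac{\pi}{2d+2}$. Put $c_j(\vartheta)=\frac{l_j+u_j}2+\frac{u_j-l_j}2\cos\vartheta$. For an angle $\psi_j$, the formula
$$\kappa_j(c_j(\vartheta))=\tfrac12\big(K(\vartheta-\psi_j)+K(\vartheta+\psi_j)\big)$$
defines a polynomial $\kappa_j(w_j)$ of degree at most $2d$ that is nonnegative on $[l_j,u_j]$. Its average over $\psi_j$ is $1$. By the Markov–Lukács theorem, $\kappa_\psi=\prod_j\kappa_j$ is a sum of terms $\Pi_Jh^2$ with $h\in U_d$.

The function $\psi\mapsto L(\kappa_\psi)$ is a nonnegative trigonometric polynomial with mean one, so it is positive almost everywhere. For such $\psi$ put $x_\psi=L(\kappa_\psi x)/L(\kappa_\psi)$. The functional $L(\kappa_\psi\,\cdot)$ is nonnegative on squares of affine functions. Hence
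$$L(\kappa_\psi g)\ge L(\kappa_\psi)\,g(x_\psi)$$
for every convex quadratic $g$. Taking $g=g_i$ shows that $x_\psi\in\mathcal F$. Taking $g=f_p+\sum_j(w_j-c_j(\psi_j))^2$ and averaging over $\psi$ gives
$$L(f_p)+\sum_{j=1}^rL(e_j)\ge V(p),\qquad e_j(w_j)=\mathbb E_{\psi_j}\big[\kappa_j(w_j)(w_j-c_j(\psi_j))^2\big].$$

Expanding $K$ in cosines shows that $e_j$ has degree at most two. Since $(\cos\vartheta-\cos\psi_j)^2\le2-2\cos(\vartheta\pm\psi_j)$, on $[l_j,u_j]$ we have
$$e_j\le\frac{(u_j-l_j)^2}{2}\Big(1-\cos\frac\pi{2d+2}\Big)\le\frac{(u_j-l_j)^2}{(d+1)^2}.$$
A quadratic that is nonnegative on $[l_j,u_j]$ is a sum of affine squares and a nonnegative multiple of $\Pi_{\{j\}}$. So the same bound holds for $L(e_j)$. $\square$

**Corollary 2.3.** *Let $0<\epsilon\le1$, and let $a$ be any integer with $1\le a\le\lceil\sqrt{r/\epsilon}\,\rceil$. There is a list of $a^r$ nodes that is an $\epsilon$-certificate for every $p$ and has size at most $(n+m+1)(16r/\epsilon)^{r/2}$.*

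*Proof.* Divide $[0,1]^r$ into $a^r$ equal boxes and take $d+1=\lceil\sqrt{r/\epsilon}/a\rceil$. Then $\sqrt{r/\epsilon}\le a(d+1)\le2\sqrt{r/\epsilon}$, and Theorem 2.2 applies. $\square$

### 2.2. Comparison with the method of Zhou and Deng.

For $d=0$, the relaxation is the classical SDP relaxation with the secant inequalities $L(\Pi_{\{j\}})\ge0$ and further products of constraints. The relaxation of [19] lifts only $ww^T$ to a matrix $W$, and also includes these secant inequalities. Its constraints do not involve $p$.

The gap at a node of that algorithm is at most $\sum_j(W_{jj}-w_j^2)$, and $W_{jj}-w_j^2\le(u_j-l_j)^2/4$. The algorithm bisects the edge with the largest term, so it only bisects edges longer than $2\sqrt{\epsilon/r}$. It therefore has $(O(r/\epsilon))^{r/2}$ possible nodes, each of order $O(n(m+1))$. In particular, it is a $b$-bit scheme with $b=O(r\log(2r/\epsilon))$.

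## 3. A lower bound for semidefinite factorizations.

Fix $\delta\in(0,1/4)$ throughout this section. We use an alphabet $\Sigma=\mathbb F_2^t$ of size $s=2^t$, where $t$ will depend only on $\delta$.

For $a,z\in\Sigma^k$, let $\chi_a(z)=(-1)^{\langle a,z\rangle}$, and let $|a|$ count the indices $i\in[k]$ with $a_i\ne0$. The *degree* of a function on $\Sigma^k$ is the largest $|a|$ in its expansion in the characters $\chi_a$. For $c\in\mathbb F_2^k$, $|c|$ is the Hamming weight.

### 3.1. A pseudo-density of almost full degree.

We start from the theorem of Grigoriev and Schoenebeck on parity equations.

**Lemma 3.1.** ([7, 16]) *There is $\alpha\in(0,1)$ such that, for all large $k$, there are vectors $c_1,\dots,c_M\in\mathbb F_2^k$ of weight three, signs $e_1,\dots,e_M$, and a function $\omega:\mathbb F_2^k\to\mathbb R$ with the following properties.*

1. *$\frac1M\sum_ie_i(-1)^{\langle c_i,u\rangle}\le\frac14$ for all $u\in\mathbb F_2^k$.*
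2. *$\omega(0)=1$ and $\omega(c_i)=e_i$ for all $i$.*
3. *The matrix $[\omega(c+c')]$, indexed by $|c|,|c'|\le\alpha k$, is positive semidefinite.*

In particular, $|\omega(c)|\le1$ for $|c|\le\alpha k$. We must raise $\alpha k$ to $(1-\delta)k$. To do so we substitute parities along an expanding graph, a device used in proof complexity by Razborov [15]. Above degree $k/2$, a square can contain any character, so we also need a list-decoding argument.

**Lemma 3.2.** *There are integers $t$ and $k_0$, depending only on $\delta$, such that for every $k\ge k_0$ there are functions $\phi,D:\Sigma^k\to\mathbb R$ with the following properties.*

1. *$\phi\le\frac14$, and $\phi$ is an average of $\pm1$-valued functions that each depend on at most $3t$ coordinates.*
2. *$\mathbb ED=1$, $|D|\le2^k$ and $\mathbb E[D\phi]\ge0.36$.*
3. *$\mathbb E[Dh^2]\ge0$ for every $h$ of degree at most $(1-\delta)k$.*

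*Proof.* Put $N=\lceil2/\delta\rceil$ and $\beta=\alpha/(3N)$. By the entropy bound for binomial sums, there is $\sigma\in(0,\beta]$ such that, for all large $k$,
$$N\cdot\#\{c\in\mathbb F_2^k:|c|\le\sigma k\}\cdot0.9^{\beta k}\le1.\tag{1}$$

Let $t=\lceil2N^2/\sigma\rceil$. There are permutations $\pi_1,\dots,\pi_t$ of $[k]$ such that
$$|\pi_1(J)\cup\dots\cup\pi_t(J)|>(1-N^{-2})k\quad\text{whenever }|J|\ge\sigma k.\tag{2}$$
Indeed, take random permutations, and apply a union bound over $J$ and over sets of size at most $(1-N^{-2})k$ that might contain the union. The failure probability is at most $4^k(1-N^{-2})^{\sigma kt}<1$.

Define an injective linear map $\iota:\mathbb F_2^k\to\Sigma^k$ by placing the $j$th bit of $c$ in bit $l$ of coordinate $\pi_l(j)$, for all $j$ and $l$. Set
$$\phi=\frac1M\sum_{i=1}^Me_i\chi_{\iota(c_i)},\qquad D=1+\frac12\sum_{0<|c|\le\beta k}0.9^{|c|}\,\omega(c)\,\chi_{\iota(c)}.$$
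Property 1 follows from Lemma 3.1, because $\chi_{\iota(c)}(z)=(-1)^{\langle c,\iota^Tz\rangle}$. When $\beta k\ge3$ we have $\mathbb E[D\phi]=0.9^3/2>0.36$, and the rest of property 2 is immediate.

For property 3, we must show that the matrix $[\mathbb E(D\chi_{a+a'})]$, indexed by $|a|,|a'|\le(1-\delta)k$, is positive semidefinite. It is block diagonal over the cosets of the image of $\iota$. Fix a coset, represented by $a_0$, and put
$$\Gamma=\{c:|a_0+\iota(c)|\le(1-\delta)k\}.$$
The corresponding block is $\frac12(I+H)$, where $H_{cc'}=0.9^{|c+c'|}\omega(c+c')$ if $|c+c'|\le\beta k$, and $H_{cc'}=0$ otherwise.

Suppose that $\Gamma$ contains $N$ points at pairwise distance at least $\sigma k$. For each of them, $a_0+\iota(c)$ has at least $\delta k$ zero coordinates. By (2), any two of these zero sets share fewer than $k/N^2$ elements. Their union then has at least $N\delta k-\binom N2k/N^2>k$ elements, which is impossible. Taking a maximal separated subset, we see that fewer than $N$ balls of radius $\sigma k$ cover $\Gamma$.

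Join two points of $\Gamma$ if their distance is at most $\beta k$. The matrix $H$ is block diagonal over the connected components. Along a path, the centers of the covering balls move by at most $(\beta+2\sigma)k$ in each step. Deleting loops from this walk of centers shows that each component has diameter at most $N(\beta+2\sigma)k\le\alpha k$.

Translate a component so that it contains $0$. Lemma 3.1 shows that $[\omega(c+c')]$ is positive semidefinite on it. So is $[0.9^{|c+c'|}]$, being a principal submatrix of a tensor power of a positive definite $2\times2$ matrix. Hence their entrywise product is positive semidefinite. On the component, $H$ differs from this product by at most $0.9^{\beta k}$ in each entry. By (1), the difference has norm at most one. Thus $I+H\succeq0$. $\square$

### 3.2. Square roots of sampled matrices.

The square root of a binomial random variable has fluctuations of constant size, whatever its mean. The next lemma is a matrix form of this fact.

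We use the matrix Hoeffding inequality [17, Theorem 1.3]. If $Z_i$ are independent symmetric random matrices of order $R$, with $\mathbb EZ_i=0$ and $Z_i^2\preceq A_i^2$ for fixed $A_i$, then
$$\Pr\Big\{\Big\|\sum_iZ_i\Big\|\ge\lambda\Big\}\le2R\exp\Big(-\frac{\lambda^2}{8\|\sum_iA_i^2\|}\Big).$$

**Lemma 3.3.** *Let $G_1,\dots,G_q\in\mathcal S_+^R$ have norm at most one. Let $\rho_1,\dots,\rho_q$ be independent, each equal to $s$ with probability $1/s$ and to $0$ otherwise. Put $G=\frac1q\sum_iG_i$ and $\tilde G=\frac1q\sum_i\rho_iG_i$. If $q^{-1/2}\le\nu\le\frac14$, then*
$$\|\tilde G^{1/2}-G^{1/2}\|\le2\nu\ln q,$$
*except with probability at most $2Rq\exp(-\nu^2q/(8s^2))$.*

*Proof.* For $u>0$ put
$$H_i=\tfrac1q(G+uI)^{-1/2}G_i(G+uI)^{-1/2},\qquad E_u=\sum_i(\rho_i-1)H_i.$$
We have $\|H_i\|\le1/(qu)$ and $\sum_iH_i\preceq I$, so $\|\sum_iH_i^2\|\le1/(qu)$. Therefore $\|E_u\|\le\nu/\sqrt u$, except with probability at most $2R\exp(-\nu^2q/(8s^2))$.

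Assume that this bound holds for $u=4^{-j}$ with $0\le j\le\lceil\log_4q\rceil$. There are at most $q$ such values. The bound is equivalent to
$$\pm(\tilde G-G)\preceq\frac{\nu}{\sqrt u}(G+uI).$$
Taking $u=1$ gives $\|\tilde G-G\|\le2\nu$. Rounding $u$ down to a power of four gives $\|E_u\|\le2\nu/\sqrt u$ for every $u\in[\nu^2,1]$.

Let $\Delta_u=(G+uI)^{-1}-(\tilde G+uI)^{-1}$. Then
$$
\|\Delta_u\|\le
\begin{cases}
u^{-1},&0<u\le16\nu^2,\\
4\nu u^{-3/2},&16\nu^2\le u\le1,\\
2\nu u^{-2},&u\ge1.
\end{cases}
$$
The first bound holds because both inverses lie between $0$ and $u^{-1}I$. The second follows from $\|E_u\|\le\frac12$ and
$$\Delta_u=(G+uI)^{-1/2}\big(I-(I+E_u)^{-1}\big)(G+uI)^{-1/2}.$$
The third follows from the resolvent identity.

Finally, $\tilde G^{1/2}-G^{1/2}=\frac1\pi\int_0^\infty\sqrt u\,\Delta_u\,du$. Its norm is at most
$$\frac1\pi\Big(8\nu+4\nu\ln\frac q{16}+4\nu\Big)\le2\nu\ln q.\qquad\square$$

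From now on, $y=(y_1,\dots,y_k)$ is a tuple of maps $y_i:[q]\to\Sigma$, and
$$y(\xi)=(y_1(\xi_1),\dots,y_k(\xi_k)),\qquad \xi\in[q]^k.$$
A *random* $y$ has all its $kq$ values independent and uniform.

**Proposition 3.4.** *Let $k\ge k_0$, let $q$ be sufficiently large in terms of $\delta$, and put $\Lambda=q^{(1-3\delta)k}$. Suppose that $X:[q]^k\to\mathcal S_+^R$ satisfies $\mathbb EX\preceq I$ and $\|X(\xi)\|\le\Lambda$ for all $\xi$. Then a random $y$ satisfies*
$$\mathbb E_\xi\big[D(y(\xi))X(\xi)\big]\succeq-0.01\,I,\tag{3}$$
*except with probability at most $2kR(sq)^k\exp(-q^{\delta/2}/(8s^2))$.*

*Proof.* Put $\nu=q^{-1/2+\delta/4}$ and $\theta=q^{-(1-\delta)/2}$. For large $q$ we have $\nu\le\frac14$ and $2\nu\ln q\le\theta$. For $z\in\Sigma^j$, let $J_j(z)$ be the block column with blocks $\theta^{|a|}\chi_a(z)I_R$, $a\in\Sigma^j$.

We replace the coordinates of $\xi$ by those of $z$ one at a time. For $j=0,\dots,k$ and $\xi'\in[q]^{k-j}$, we construct a matrix $F_j(\xi')$ with $Rs^j$ columns that depends on $y$ only through $y_1,\dots,y_j$. It will satisfy $\|F_j(\xi')\|^2\le\Lambda s^j$ and
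$$
J_j(z)^TF_j(\xi')^TF_j(\xi')J_j(z)=s^j\,\mathbb E_{\xi_1,\dots,\xi_j}\Big[\prod_{i\le j}\mathbf 1\{y_i(\xi_i)=z_i\}\;X(\xi_1,\dots,\xi_j,\xi')\Big].\tag{4}
$$

Start with $F_0=X^{1/2}$. Given $F_j$, fix $\xi''\in[q]^{k-j-1}$ and put
$$G_i=F_j(i,\xi'')^TF_j(i,\xi''),\qquad G=\frac1q\sum_iG_i,\qquad B(\zeta)=\Big(\frac sq\sum_{i:\,y_{j+1}(i)=\zeta}G_i\Big)^{1/2}$$
for $\zeta\in\Sigma$. The $G_i$ are independent of $y_{j+1}$. Applying Lemma 3.3 to $G_i/(\Lambda s^j)$, we may assume that
$$\|B(\zeta)-G^{1/2}\|\le\theta\sqrt{\Lambda s^j}\quad\text{for all }\zeta.$$

Expand $B(\zeta)=\sum_{a\in\Sigma}\chi_a(\zeta)B_a$. The last bound gives $\|B_a\|\le\theta\sqrt{\Lambda s^j}$ for $a\ne0$. Also $B_0^2\preceq\mathbb E_\zeta B(\zeta)^2=G$, so $\|B_0\|\le\sqrt{\Lambda s^j}$.

Let $F_{j+1}(\xi'')$ be the block row formed by $B_0$ and the matrices $\theta^{-1}B_a$, $a\ne0$. It has $s$ blocks, so its squared norm is at most $\Lambda s^{j+1}$. With the blocks of $J_{j+1}$ ordered accordingly,
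$$F_{j+1}(\xi'')J_{j+1}(z,\zeta)=B(\zeta)J_j(z).$$
This gives (4) for $j+1$.

The construction applies Lemma 3.3 at most $ksq^{k-1}$ times, to matrices of order at most $Rs^{k-1}$. A union bound gives the stated failure probability.

Suppose that the construction succeeds, and put $A(z)=F_kJ_k(z)$. By (4) and $\mathbb EX\preceq I$,
$$\|A(z)\|^2\le s^k,\qquad\mathbb E_\xi\big[D(y(\xi))X(\xi)\big]=\mathbb E_z\big[D(z)A(z)^TA(z)\big].$$
Write $A=A_0+A_1$, where $A_0$ contains the characters with $|a|\le(1-\delta)k$. Lemma 3.2, applied to the entries of $A_0(z)u$ for each vector $u$, gives $\mathbb E[DA_0^TA_0]\succeq0$. The remainder satisfies
$$\|A_1(z)\|^2\le\Lambda s^k\cdot s^k\theta^{2(1-\delta)k}\le(s^2q^{-\delta})^k\le1.$$
Since $A^TA-A_0^TA_0=A^TA_1+A_1^TA-A_1^TA_1$ and $|D|\le2^k$, we obtain
$$\big\|\mathbb E[D(A^TA-A_0^TA_0)]\big\|\le3\,(2s^{3/2}q^{-\delta/2})^k.$$
This is at most $0.01$ for large $q$, which proves (3). $\square$

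### 3.3. Factorizations over a partition.

The failure probability in Proposition 3.4 is small enough for a union bound over all nodes of a scheme. No union bound over trees is needed.

**Theorem 3.5.** *There is an integer $C_0\ge1$, depending only on $\delta$, with the following property. Let $k\ge k_0$, $b\ge1$ and $q\ge(k+b)^{C_0}$. Consider any family of at most $2^b$ maps $X:\Omega\to\mathcal S_+^R$, where the domain $\Omega\subseteq[q]^k$ and the order $R$ may vary. Then there is a $y$ for which the following holds. If members $X_1,\dots,X_T$ have domains $\Omega_i$ that partition $[q]^k$, and matrices $Y_i\succeq0$ satisfy*
$$0.3-\phi(y(\xi))=X_i(\xi)\bullet Y_i\qquad(\xi\in\Omega_i),\tag{5}$$
*then their orders satisfy $\sum_iR_i\ge2q^{(1-4\delta)k}$.*

*Proof.* Since $q\ge2^{C_0}$, we may assume that $q$ is large in terms of $\delta$. A list containing a member of order greater than $q^k$ already satisfies the conclusion, so we discard such members. The left side of (5) lies in $[0.05,1.3]$, so we may also discard maps that vanish identically.

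Extend each map by zero to $[q]^k$. Restrict its values to the range of $\mathbb EX$, and apply a congruence so that $\mathbb EX=I$. This does not increase the order or affect the solvability of (5), and it does not depend on $y$.

Let $X'(\xi)=X(\xi)$ if $\operatorname{trace}X(\xi)\le\Lambda$, and $X'(\xi)=0$ otherwise. By Markov's inequality, $X'\ne X$ on at most a fraction $R/\Lambda$ of $[q]^k$.

Call $y$ *good* if (3) holds for every $X'$. By Proposition 3.4, a random $y$ fails to be good with probability at most
$$2^{b+1}k\,(sq^2)^k\exp\big(-q^{\delta/2}/(8s^2)\big).$$
As $k+b\le q^{1/C_0}$, this is at most $2^{-k}/200$ when $C_0$ is large.

Put
$$\Psi(y)=\mathbb E_\xi\big[D(y(\xi))\,(0.3-\phi(y(\xi)))\big].$$
For each $\xi$, the point $y(\xi)$ is uniform on $\Sigma^k$. Hence $\mathbb E_y\Psi\le-0.06$. Since $|\Psi|\le1.3\cdot2^k$, some good $y$ has $\Psi(y)\le-0.05$. Fix this $y$.

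Now suppose that (5) holds. The domains form a partition and $\mathbb EX_i=I$, so
$$\sum_i\operatorname{trace}Y_i=\mathbb E_\xi[0.3-\phi(y(\xi))]\le1.3.$$
Separating the points where $X_i'\ne X_i$, we get
$$
-0.05\ge\Psi(y)\ge\sum_i\mathbb E_\xi\big[D(y(\xi))X_i'(\xi)\big]\bullet Y_i-1.3\cdot2^k\sum_i\frac{R_i}\Lambda
\ge-0.013-1.3\cdot2^k\sum_i\frac{R_i}\Lambda .
$$
Thus $\sum_iR_i\ge2^{-k}\Lambda/40$. This is at least $2q^{(1-4\delta)k}$ once $q^\delta\ge160$. $\square$

## 4. The size of SDP relaxation based spatial branch-and-bound certificates.

We use the standard passage from SDP representations to factorizations [5, 6].

**Lemma 4.1.** *Let $\mathcal R$ be a nonempty set with an SDP representation of order $R$. There is a map $X:\mathcal R\to\mathcal S_+^{R+1}$ such that every affine function that is nonnegative on $\mathcal R$ equals $X(\cdot)\bullet Y$ there, for some $Y\succeq0$.*

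*Proof.* Restrict the defining matrix pencil to the affine hull of its feasible set. Compress it to the range of its value at a relative interior point. The resulting pencil $\mathcal M$ defines the same set and is strictly feasible. By SDP duality, an affine function that is nonnegative on this set equals $\mathcal M\bullet Y_0+c$, with $Y_0\succeq0$ and $c\ge0$. Choose a preimage of each point of $\mathcal R$, and let $X$ be the value of $\operatorname{diag}(\mathcal M,1)$ there, padded with zeros. $\square$

### 4.1. The hard instances.

We store $h$ digits from $[q]$ in each concave variable. Encodings with geometrically decreasing weights appear in the hardness proofs of Matsui [13] and of Chen and Xia [3]. Here the digits are large, so that the gaps between them cost almost nothing in the exponent.

Let $k=rh\ge k_0$, and identify $[k]$ with $[r]\times[h]$. For each nonempty $J\subseteq[k]$ with $|J|\le3t$, introduce variables forming a probability distribution $\mu_J$ on $[q]^J$. Require these distributions to have consistent marginals. A function of at most $3t$ coordinates then has a well-defined expectation $\mathbb E_\mu$, which is linear in the variables. Add the variables
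$$w_j=\sum_{l=1}^h(5q)^{-l}\,\mathbb E_\mu[\xi_{jl}],\qquad j=1,\dots,r.$$

Let $\mathcal F$ be the resulting polytope, with $x=(w,\mu)$, and take $P_1=0$. The polytope is the intersection of $[0,1]^n$ with an affine subspace, and $n+m\le(kq)^{O(t)}$. Each $\xi\in[q]^k$ gives a point $x(\xi)\in\mathcal F$ at which all the distributions are point masses.

Let $\Phi_y(x)$ be obtained by applying $\mathbb E_\mu$ to each term of $\phi(y(\xi))$. Put $\eta=(5q)^{-2h}/8$, and define $p_y$ by
$$p_y^Tx=\sum_{j=1}^r\sum_{l,l'=1}^h(5q)^{-l-l'}\,\mathbb E_\mu[\xi_{jl}\xi_{jl'}]-\eta\,\Phi_y(x).$$
Each expectation is written using the distribution on the coordinates involved. Then $\|p_y\|_\infty\le1$.

**Lemma 4.2.** *For all $y$ and $\xi$, we have $f_{p_y}(x(\xi))=-\eta\,\phi(y(\xi))$ and $V(p_y)\ge-\eta/4$.*

*Proof.* On $\mathcal F$,
$$f_{p_y}(x)=\sum_j\sum_{l,l'}(5q)^{-l-l'}\operatorname{Cov}_\mu(\xi_{jl},\xi_{jl'})-\eta\,\Phi_y(x).\tag{6}$$
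The covariances vanish at $x(\xi)$, which gives the first assertion.

Let $\xi'$ be an independent copy of $\xi$ under a distribution on two coordinates $i,i'$. Because the digits are integers,
$$|\operatorname{Cov}_\mu(\xi_i,\xi_{i'})|=\tfrac12\big|\mathbb E_\mu(\xi_i-\xi_i')(\xi_{i'}-\xi_{i'}')\big|\le\tfrac q2\,\mathbb E_\mu(\xi_i-\xi_i')^2=q\operatorname{Var}_\mu(\xi_i).$$
Apply this to each off-diagonal term of (6), with $i$ the more significant digit. Since $2q\sum_{l\ge1}(5q)^{-l}\le\frac12$, the sum of covariance terms is at least
$$\tfrac12\sum_{j,l}(5q)^{-2l}\operatorname{Var}_\mu(\xi_{jl})\ge4\eta\sum_i\operatorname{Var}_\mu(\xi_i).$$

Let $\bar\xi_i$ be a most likely value of $\xi_i$. Then
$$\Pr\nolimits_\mu\{\xi_i\ne\bar\xi_i\}\le\Pr\nolimits_\mu\{\xi_i\ne\xi_i'\}\le2\operatorname{Var}_\mu(\xi_i).$$
Each term of $\phi$ takes the values $\pm1$, so
$$\Phi_y(x)\le\phi(y(\bar\xi))+4\sum_i\operatorname{Var}_\mu(\xi_i).$$
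Substituting in (6) gives $f_{p_y}(x)\ge-\eta\,\phi(y(\bar\xi))\ge-\eta/4$. $\square$

### 4.2. The optimal exponent.

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $r,b\ge1$ be integers, and let $0<\epsilon\le(2rb)^{-C}$. There is an instance of (QCQP) with*
$$n+m\le\big(rb\ln(1/\epsilon)\big)^C$$
*such that, for every $b$-bit scheme, there is a vector $p$ for which every $\epsilon$-certificate made of nodes of the scheme has size at least*
$$\epsilon^{-(1-\gamma)r/2}.$$
*The instance can be chosen in either of the following forms:*

1. *$P_1=0$, all constraints are linear, and $\|p\|_\infty\le1$;*
2. *$\mathcal F=[0,1]^n$ and $P_1\succeq0$.*

*Proof.* Take $\delta=\gamma/6$, and let $t,k_0,C_0$ be as in Section 3. Put
$$Z=rb\ln(1/\epsilon),\quad H=(200\epsilon)^{-1/2},\quad h=\Big\lfloor\frac{\ln H}{2C_0\ln Z}\Big\rfloor,\quad q=\Big\lfloor\frac{H^{1/h}}5\Big\rfloor,\quad k=rh.$$
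We have $\ln(1/\epsilon)\ge C\ln2$ and $\ln Z\le C^{-1}\ln(1/\epsilon)+\ln\ln(1/\epsilon)$. So $Z$ and $h$ tend to infinity with $C$, uniformly in $r$, $b$ and $\epsilon$. For large $C$ it follows that
$$k_0\le k\le Z,\qquad b\le Z,\qquad Z^{2C_0}\le H^{1/h}\le Z^{4C_0}.$$
Hence $(k+b)^{C_0}\le q\le Z^{4C_0}$. The instance of Section 4.1 therefore has the required size. It also satisfies $\epsilon\le\eta/25$, because $(5q)^h\le H$.

Fix a $b$-bit scheme. For a node $(\mathcal C,\mathcal R)$ of order $R$, put $\Omega=\{\xi:x(\xi)\in\mathcal C\}$, and ignore the node if $\Omega$ is empty. Otherwise, evaluate the map of Lemma 4.1 at $(x(\xi),x(\xi)^TPx(\xi))$. This gives a map $X:\Omega\to\mathcal S_+^{R+1}$ that does not depend on $p$. Apply Theorem 3.5 to this family, and take $p=p_y$ for the resulting $y$.

Consider an $\epsilon$-certificate for $p$ with orders $R_1,\dots,R_T$. Its sets $\Omega_i$ partition $[q]^k$. Each of its nodes has bound at least $V(p)-\epsilon\ge-0.3\eta$. Thus the affine function $0.3+(\tau+p^Tx)/\eta$ is nonnegative on each relaxation. At the point corresponding to $\xi$, it equals $0.3-\phi(y(\xi))$ by Lemma 4.2. Lemma 4.1 now gives (5), so
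$$2\sum_iR_i\ge\sum_i(R_i+1)\ge2q^{(1-4\delta)k}.$$
For large $C$ we have $q\ge H^{(1-\delta)/h}$ and $H\ge\epsilon^{-(1-\delta)/2}$. Therefore
$$\sum_iR_i\ge\epsilon^{-(1-4\delta)(1-\delta)^2r/2}\ge\epsilon^{-(1-\gamma)r/2}.$$
This proves the theorem in the first form.

For the second form, write the polytope as $\{x\in[0,1]^n:Ax=a\}$, and minimize $f_{p_y}(x)+\lambda\|Ax-a\|^2$ over $[0,1]^n$. Up to an additive constant, this is (QCQP) with $P_1=\lambda A^TA$. By compactness, its minimum tends to the minimum over the polytope as $\lambda\to\infty$. There are finitely many $y$, so one $\lambda$ makes all these minima at least $-0.26\eta$. The values at the points $x(\xi)$ are unchanged, and $-0.26\eta-\epsilon\ge-0.3\eta$. The same argument applies. $\square$

For a given instance, take the scheme that minimizes the worst case over $p$ of the smallest certificate size. Divide that size by $n+m+1$. Let $S(r,b,\epsilon)$ be the supremum of the result over all instances.

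**Corollary 4.4.** *Fix $r\ge1$, and let $1\le b=\epsilon^{-o(1)}$ as $\epsilon\to0$. Then*
$$S(r,b,\epsilon)=\epsilon^{-r/2+o(1)}.$$
*The same holds if only certificates with a single node are allowed.*

*Proof.* Corollary 2.3 with $a=1$ gives the upper bound. For each fixed $\gamma$, Theorem 4.3 applies to all small $\epsilon$, and its instances have $n+m=\epsilon^{-o(1)}$. Letting $\gamma$ tend to zero gives the lower bound. $\square$

**Remark 2.** Take $b=1$ and fix $r$. The instances of Theorem 4.3 then have polylogarithmic size in $1/\epsilon$. It follows that the error in Theorem 2.2 cannot be improved to $\operatorname{poly}(n,m)\,d^{-2-c}$ for any $c>0$. The same is true for every hierarchy whose relaxations do not depend on $p$ and have order $\operatorname{poly}(n,m)\,d^{r}$.

**Remark 3.** Take $q=(k+1)^{C_0}$. The polytope $\operatorname{conv}\{x(\xi)\}$ has $N=q^k$ vertices and dimension polylogarithmic in $N$. The functions $0.3-\Phi_y$ are nonnegative on it. By Lemma 4.1 and Theorem 3.5, each of its SDP representations has order at least $N^{1-4\delta}$. Listing the vertices gives order $N$, so this trivial representation is nearly optimal. For comparison, the counting argument of Briët et al. [1] gives non-explicit subsets of $\{0,1\}^n$ whose convex hulls need order about $2^{n/4}$.

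## 5. Conclusion.

For a fixed number $r$ of negative eigenvalues, and for nodes drawn from a family of $\exp(\epsilon^{-o(1)})$ possibilities fixed before the linear term is known, we have determined the worst-case exponent of SDP based spatial branch and bound. The total order of the leaf relaxations is $\epsilon^{-r/2+o(1)}$, up to a factor linear in $n+m$. It can be divided freely between branching and lifting, but no choice of relaxations lowers the exponent. In particular, the small relaxations of [19] are optimal in this sense.

These are worst-case statements, and the constant $C$ is large. They do not predict behavior on typical instances. They also leave open the power of methods that generate long cuts from the objective, which would require a model restricting how those cuts are derived.

## References

[1] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Mathematical Programming*, 153 (2015), 179–199.

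[2] S. Burer, S. Kim and M. Kojima, Faster, but weaker, relaxations for quadratically constrained quadratic programs, *Computational Optimization and Applications*, 59 (2014), 27–45.

[3] Y. Chen and Y. Xia, Standard quadratic programming is NP-hard with one negative direction, arXiv:2612.16731, (2026).

[4] A. Del Pia, Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming, arXiv:2607.29386, (2026).

[5] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM*, 62 (2015), Article 17.

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research*, 38 (2013), 248–264.

[7] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoretical Computer Science*, 259 (2001), 613–622.

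[8] F. Kahl and D. Henrion, Globally optimal estimates for geometric reconstruction problems, *International Journal of Computer Vision*, 74 (2007), 3–15.

[9] J. B. Lasserre, Convexity in semialgebraic geometry and polynomial optimization, *SIAM Journal on Optimization*, 19 (2009), 1995–2014.

[10] M. Laurent and L. Slot, An effective version of Schmüdgen's Positivstellensatz for the hypercube, *Optimization Letters*, 17 (2023), 515–530.

[11] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proceedings of STOC*, (2015), 567–576.

[12] C. Lu, Z. Deng and Q. Jin, An eigenvalue decomposition based branch-and-bound algorithm for nonconvex quadratic programming problems with convex quadratic constraints, *Journal of Global Optimization*, 67 (2017), 475–493.

[13] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *Journal of Global Optimization*, 9 (1996), 113–119.

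[14] P. M. Pardalos and S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *Journal of Global Optimization*, 1 (1991), 15–22.

[15] A. Razborov, A new kind of tradeoffs in propositional proof complexity, *Journal of the ACM*, 63 (2016), Article 16.

[16] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, *Proceedings of FOCS*, (2008), 593–602.

[17] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, 12 (2012), 389–434.

[18] S. A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Mathematical Programming*, 57 (1992), 279–311.

[19] J. Zhou and Z. Deng, A low-dimensional SDP relaxation based spatial branch and bound method for nonconvex quadratic programs, *Journal of Industrial and Management Optimization*, 16 (2020), 2087–2102.
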